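# A Class of Here-and-Now Stochastic Programs with Z-Matrix Complementarity Constraints: An e/(e−1)-Approximation Algorithm and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a class of here-and-now stochastic programs with complementarity constraints and recourse can be solved globally in polynomial time. In this class, the lower level has a fixed Z-matrix and a random constant term with finitely many scenarios. The costs are nonnegative and linear apart from fixed charges, and the upper-level variables enter as covering resources. We give a linear programming method that returns a feasible point costing at most $e/(e-1)\approx1.582$ times the global minimum, whatever the dimension, the conditioning and the probabilities. Every smaller constant is NP-hard to achieve, already for two scenarios and a symmetric positive definite Z-matrix. Every constant becomes NP-hard once we allow one positive off-diagonal entry, one random matrix entry, or one budget constraint.

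We also treat the unweighted pure recourse problem of order $m$ with $L\ge2$ symmetric scenario matrices whose eigenvalues lie in $[1,\kappa]$, for fixed $L$ and $\kappa>1$. Unless P = NP, the best ratio is $m^{1/2}$, up to an arbitrarily small error in the exponent, when $\kappa<(\sqrt L+1)/(\sqrt L-1)$. Above this threshold, even exponential ratios are NP-hard.

**Key Words.** stochastic linear complementarity problem, here-and-now model, recourse, Z-matrix, global optimization, approximation algorithm, hardness of approximation.

## 1 Introduction

Stochastic mathematical programs with equilibrium constraints (SMPECs) describe decisions that must respect an equilibrium with uncertain data. In the here-and-now model [13, 14], the equilibrium variable is fixed before the uncertainty is resolved, and a recourse variable restores complementarity afterwards. Lin and Fukushima [14, Example 2.2] proposed the following instance as a solution concept for the stochastic linear complementarity problem (LCP):

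$$
\begin{array}{ll}
\text{minimize} & E_\omega[d^Tz(\omega)]\\
\text{subject to} & 0\le y\perp M(\omega)y+q(\omega)+z(\omega)\ge0,\\
& z(\omega)\ge0,\quad\omega\in\Omega.
\end{array}\tag{1.1}
$$

Here $y\in\Re^m$, and $d$ is a positive vector of weights. Unlike expected residual minimization [3] and robust formulations [18], this model enforces complementarity exactly in every scenario.

The methods of [14] compute stationary points, and such a point may cost arbitrarily more than the optimum (Example 2.2 below). On the other hand, a deterministic LCP is solvable in polynomial time if its matrix is a Z-matrix [4] or is positive semidefinite [11]. It is natural to ask how much of this tractability survives in the here-and-now model. To our knowledge, no approximation threshold has been established for it.

Our main object is the problem

$$
\begin{array}{ll}
\text{minimize} & c^Tx+h^Ty+\sum_{i:\,y[i]>0}r[i]+E_\omega[d^Tz(\omega)]\\
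\text{subject to} & x\ge0,\quad By\le Ax+b,\\
& 0\le y\perp Nx+My+q(\omega)+z(\omega)\ge0,\\
& z(\omega)\ge0,\quad\omega\in\Omega,
\end{array}\tag{1.2}
$$

where $x\in\Re^n$ is an upper-level decision and $r$ is a vector of fixed charges. Only $q$ is random, and we make two assumptions.

- **(H1)** $M$ is a Z-matrix, that is, its off-diagonal entries are nonpositive. It need not be symmetric, monotone or nonsingular.
- **(H2)** All entries of $c,h,r,N,A,B$ are nonnegative, and $d>0$.

For finitely many scenarios, we prove that **the optimal polynomial-time approximation ratio for (1.2) is exactly $e/(e-1)$, unless P = NP.**

After two examples in Section 2, we remove the scenarios and the complementarity condition from the constraints in Section 3. Section 4 gives the algorithm. Section 5 proves the matching lower bound and shows that three of the restrictions cannot be dropped. Section 6 shows that positive definiteness is no substitute for (H1). There, for (1.1) with unit weights and symmetric matrices, we find the exponent $1/2$ and the threshold stated in the abstract.

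Several tools are borrowed. The least element theorem for Z-matrices is classical [4], and our relaxation is of disjunctive type [2]. The closest earlier algorithm is that of Xie and Ahmed [17], who relax and then scale to obtain bicriteria guarantees for chance-constrained covering problems. Averaging a threshold over $[1/e,1]$ is known from scheduling with rejection [10]. Our reduction uses Label Cover [1, 8, 16] and biased random subsets of labels, in the spirit of [5, 8]. What is new is the covering structure of the SMPEC, the resulting global guarantee, and the matching hardness theorems.

We write $w[i]$ for the $i$th coordinate of $w$, $w_+=\max(w,0)$ componentwise, and $\mathbf 1$ for the vector of ones. The Euclidean and spectral norms are denoted by $\|\cdot\|$. An algorithm has *ratio* $\rho$ if, on every feasible instance, it returns a feasible point whose cost is at most $\rho$ times the optimal value. All complexity statements refer to rational data and an explicit list of $L$ scenarios with positive probabilities.

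## 2 Examples

The first example shows that (H1) and (H2) arise naturally.

**Example 2.1** Consider a network of banks as in Eisenberg and Noe [7]. Bank $i$ owes $\bar p[i]$ in total, a share $\Pi_{ij}$ of it to bank $j$, and it holds random outside assets $a(\omega)[i]$. A regulator chooses capital injections $x$ and debt write-offs $y\le\bar p$ in advance. The resulting equities are

$$x+(I-\Pi^T)y+q(\omega),\qquad q(\omega):=a(\omega)+\Pi^T\bar p-\bar p.$$

A guarantee payment $z(\omega)$ covers any shortfall, and a bank whose debt is written down may not be left with positive equity. Pricing injections, write-offs, defaults and guarantees gives (1.2) with $M=I-\Pi^T$ and $N=I$.

Related deterministic problems with a cash budget have been treated by heuristics and integer programming [12], and several budgeted variants are hard to approximate [6, 15]. In our model, cash has a price instead of a budget.

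The second example shows that stationarity gives no control of the cost.

**Example 2.2** Let $R>1$, and consider (1.1) with $d=\mathbf 1$ and

$$M=\begin{pmatrix}1&0\\-4R&1\end{pmatrix},\qquad q(\omega)=\begin{pmatrix}-1\\2R\omega\end{pmatrix},$$

where $\omega\in\{0,1\}$ is uniform. Near $y=(1,2R)$, feasibility means that $y[1]\le1$ and $g:=4Ry[1]-2R-y[2]\ge0$. The cost there is $R+(1-y[1])+g$. Hence $(1,2R)$ is a strict local minimizer with cost $R$. The feasible point $y=0$ costs $1$.

## 3 Reformulations

Let $F$ denote the affine expression to which $z(\omega)$ is added in (1.1) or (1.2). As shown in [14, Corollaries 3.1 and 3.2], a feasible recourse exists if and only if

$$y\ge0,\qquad y[i]\,F[i]\le0\quad\text{for all } i\text{ and }\omega.\tag{3.1}$$

The componentwise smallest feasible recourse is then $z(\omega)=(-F)_+$.

In this section and the next, $\Omega$ may be infinite, provided that $q$ is integrable and $\bar q[i]:=\sup_\omega q(\omega)[i]$ is finite for each $i$. Define

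$$\Delta(\omega):=\bar q-q(\omega)\ge0,\qquad \varphi_i(t):=d[i]\,E_\omega(\Delta(\omega)[i]-t)_+,\qquad\sigma_i:=r[i]+\varphi_i(0).$$

Each $\varphi_i$ is nonincreasing, and $0\le\varphi_i(t)\le\sigma_i$ for $t\ge0$.

We introduce a vector $s\in\Re^m$, which represents the part of the recourse that is common to all scenarios. Let

$$\mathcal P:=\{(x,s,y)\ge0\mid By\le Ax+b,\ \ w:=Nx+My+\bar q+s\ge0\},$$

$$\Psi(x,s,y):=c^Tx+d^Ts+h^Ty+\sum_{i:\,y[i]>0}\sigma_i+\sum_{i:\,y[i]=0}\varphi_i(w[i]),$$

and consider the problem

$$\text{minimize }\ \Psi(x,s,y)\quad\text{subject to }\ (x,s,y)\in\mathcal P,\ \ y^Tw=0.\tag{3.2}$$

**Theorem 3.1** *If $(x,s,y)$ is feasible to (3.2), then $(x,y)$ together with*

$$z(\omega):=s+(\Delta(\omega)-w)_+\tag{3.3}$$

*is feasible to (1.2) and has cost $\Psi(x,s,y)$. Conversely, every feasible point of (1.2) yields a feasible point of (3.2) of no larger cost.*

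*Proof:* With (3.3), we have $F+z(\omega)=(w-\Delta(\omega))_+$. This vector lies between $0$ and $w$, so it is orthogonal to $y$. Moreover,

$$E_\omega[d^Tz(\omega)]=d^Ts+\sum_i\varphi_i(w[i]),$$

and $w[i]=0$ whenever $y[i]>0$. This proves the first assertion.

Conversely, take a feasible point of (1.2), and put $g:=Nx+My+\bar q$ and $s:=(-g)_+$, so that $w=g_+$. By (3.1), $y[i]>0$ implies $g[i]\le0$. Hence $y^Tw=0$. Finally, since $\Delta(\omega)\ge0$,

$$z(\omega)\ge(\Delta(\omega)-g)_+=s+(\Delta(\omega)-w)_+ .\qquad∎$$

We now use (H1). For $p\in\Re^m$, let $S(p):=\{y\ge0\mid My+p\ge0\}$. By [4, Theorem 3.11.6], if $S(p)$ is nonempty, then it has a componentwise least element $y(p)$, and

$$y(p)^T(My(p)+p)=0.$$

This element can be found by minimizing $\mathbf 1^Ty$ over $S(p)$.

**Lemma 3.1** *Let $p'\le p$ and $y'\in S(p')$. Then $y(p)$ exists and $y(p)\le y'$. If $y'[i]=0$, then $y(p)[i]=0$ and $(My(p)+p)[i]\ge(My'+p')[i]$.*

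*Proof:* We have $y'\in S(p)$, so $0\le y(p)\le y'$. If $y'[i]=0$, the diagonal entry of row $i$ multiplies zero on both sides of the last inequality. All other entries of that row are nonpositive. ∎

**Theorem 3.2** *If $(x,s,y)\in\mathcal P$, then $(x,s,y(Nx+\bar q+s))$ is feasible to (3.2) and has no larger value of $\Psi$. Hence the optimal value of (1.2) equals $\inf_{\mathcal P}\Psi$.*

*Proof:* Passing to the least element decreases $y$. This preserves $By\le Ax+b$ and does not increase $h^Ty$. If $y[i]>0$, the $i$th term of $\Psi$ was $\sigma_i$, which is its largest possible value. If $y[i]=0$, that term does not increase, by Lemma 3.1. ∎

## 4 A Scaled Linear Programming Method

The only difficulty left in $\Psi$ is the choice, for each $i$, between paying $\sigma_i$ and making $y[i]$ vanish. We relax this choice by a number $\theta_i\in[0,1]$ and give each index its own copy $y^i\in\Re^m$ of the lower-level variable:

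$$
\begin{array}{ll}
\text{minimize} & c^Tx+d^Ts+h^Ty+\displaystyle\sum_{i=1}^m\Big((1-\theta_i)\sigma_i+d[i]\,E_\omega\big(\theta_i\Delta(\omega)[i]-w^i[i]\big)_+\Big)\\
\text{subject to} & (x,s,y)\in\mathcal P,\\
& 0\le\theta_i\le1,\quad y^i\ge0,\quad y^i[i]=0,\\
& w^i:=Nx+My^i+\theta_i\bar q+s\ge0,\qquad i=1,\dots,m.
\end{array}\tag{4.1}
$$

This problem is convex. With $L$ scenarios, it is a linear program in $O(n+m^2+mL)$ variables.

**Algorithm SLP:**

**Step 1:** Solve (4.1). If it is infeasible, report that (1.2) is infeasible. Otherwise, let $\Theta$ consist of $1$ and the positive numbers among $\theta_1,\dots,\theta_m$.

**Step 2:** For each $\theta\in\Theta$, compute the least element $y_\theta:=y(\bar q+(Nx+s)/\theta)$.

**Step 3:** Among the points $(x/\theta,\,s/\theta,\,y_\theta)$, $\theta\in\Theta$, choose one with the smallest value of $\Psi$. Return it with the recourse (3.3).

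**Theorem 4.1** *Suppose that (H1) and (H2) hold.*

*(a) The optimal value of (4.1) is at most that of (1.2).*

*(b) Started from any feasible point of (4.1) with objective value $\zeta$, Steps 2 and 3 produce a feasible point of (1.2) with cost at most $\frac{e}{e-1}\zeta$.*

*In particular, for finitely many scenarios, Algorithm SLP runs in polynomial time and has ratio $e/(e-1)$.*

*Proof:* (a) Let $(x,s,y)\in\mathcal P$. If $y[i]=0$, put $\theta_i=1$ and $y^i=y$. Otherwise, put $\theta_i=0$ and $y^i=0$, so that $w^i=Nx+s\ge0$. This point is feasible to (4.1) and has objective value $\Psi(x,s,y)$. The assertion follows from Theorem 3.2.

(b) Put $C:=c^Tx+d^Ts$. Let $\psi_i:=\varphi_i(w^i[i]/\theta_i)$ if $\theta_i>0$, and $\psi_i:=0$ otherwise. Then $0\le\psi_i\le\sigma_i$, and the weighted expectation in the $i$th summand of (4.1) equals $\theta_i\psi_i$. Therefore

$$\zeta=C+h^Ty+\sum_i\psi_i+\sum_i(1-\theta_i)(\sigma_i-\psi_i).\tag{4.2}$$

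Fix $\theta\in(0,1]$ and put $p:=\bar q+(Nx+s)/\theta$. Since $Nx+s\ge0$, Lemma 3.1 shows that $y_\theta=y(p)$ exists and that $y_\theta\le y$. Hence

$$By_\theta\le By\le Ax+b\le Ax/\theta+b,$$

and $(x/\theta,s/\theta,y_\theta)$ is feasible to (3.2).

Suppose that $\theta_i\ge\theta$. Then

$$p':=\bar q+(Nx+s)/\theta_i\le p,\qquad M(y^i/\theta_i)+p'=w^i/\theta_i\ge0.$$

Lemma 3.1 gives $y_\theta[i]=0$ and $(My_\theta+p)[i]\ge w^i[i]/\theta_i$. So the $i$th term of $\Psi$ is at most $\psi_i$. For all other indices it is at most $\sigma_i$. Consequently,

$$\Psi(x/\theta,s/\theta,y_\theta)\le\Phi(\theta):=\frac C\theta+h^Ty+\sum_i\psi_i+\sum_{i:\,\theta_i<\theta}(\sigma_i-\psi_i).$$

Raising $\theta$ to the smallest element of $\Theta\cap[\theta,1]$ leaves the last sum unchanged and does not increase $C/\theta$. Thus the minimum of $\Phi$ over $(0,1]$ is attained in $\Theta$. Since $\int_{1/e}^1d\theta/\theta=1$, we obtain from (4.2)

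$$\Big(1-\frac1e\Big)\min_\Theta\Phi\le\int_{1/e}^1\Phi(\theta)\,d\theta\le C+h^Ty+\sum_i\psi_i+\sum_i(1-\theta_i)(\sigma_i-\psi_i)=\zeta.$$

Theorem 3.1 now proves (b).

For finitely many scenarios, the algorithm solves at most $m+2$ linear programs of polynomial size. The first has a nonnegative objective, so it has a solution whenever it is feasible. ∎

The value of (4.1) is a certified lower bound for the SMPEC. Note also that only the marginal distributions of $q$ are used. Independent coordinates, each with an explicit finite distribution, can therefore be handled in polynomial time, although they generate exponentially many scenarios.

## 5 Optimality of the Ratio

The following theorem shows that Algorithm SLP cannot be improved, even without upper-level variables or fixed charges.

**Theorem 5.1** *For every constant $\rho<e/(e-1)$, it is NP-hard to achieve ratio $\rho$ for (1.1), even with $d=\mathbf 1$, two equally likely scenarios, and a fixed symmetric positive definite Z-matrix $M$.*

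The idea is to sell "mass" at a linear price and to penalize random sets of labels that receive less than one unit of mass. A good labeling concentrates the mass, so a set of density $\theta$ receives a full unit with probability $\theta$. If no good labeling exists, the mass is necessarily spread out, and such a set receives only about a fraction $\theta$ of it.

### 5.1 Label Cover and random subsets

An instance of Label Cover consists of:

- a bipartite graph with vertex classes $U,V$ and edge set $\mathcal E$, in which vertices of the same class have the same positive degree;
- label sets $\Sigma_U$ and $\Sigma_V$;
- a map $\pi_{uv}:\Sigma_V\to\Sigma_U$ for each edge $(u,v)$.

A labeling satisfies $(u,v)$ if $\pi_{uv}$ sends the label of $v$ to the label of $u$. We use the following consequence of the PCP and parallel repetition theorems [1, 16]; see [8] for the regular form.

*For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which no labeling satisfies more than a fraction $\delta$ of them (NO). The sizes of the label sets may be bounded by a constant depending only on $\delta$.*

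Fix an integer $K\ge30$ and put $\delta:=(16K^3)^{-2}$. We write $\operatorname{avg}$ for a uniform average and $v\sim u$ for adjacency. For $\xi\in[0,1]^{V\times\Sigma_V}$ and $\beta\in\Sigma_U$, define

$$t_v:=\sum_a\xi[v,a],\qquad t_u:=\operatorname{avg}_{v\sim u}t_v,\qquad X[u,v,\beta]:=\min\Big\{1,\sum_{a:\,\pi_{uv}(a)=\beta}\xi[v,a]\Big\},$$

$$\nu_u(\beta):=\operatorname{avg}_{v\sim u}X[u,v,\beta],\qquad\nu_u(T):=\sum_{\beta\in T}\nu_u(\beta),\qquad\mu_u:=\max_\beta\nu_u(\beta).$$

Then $\nu_u(\Sigma_U)\le t_u$. By regularity, $\operatorname{avg}_ut_u=\operatorname{avg}_vt_v$.

A $\theta$-*random* set $T\subseteq\Sigma_U$ contains each label independently with probability $\theta$. Let

$$g(\nu):=\min\{1,\,2K(1-\nu)_+\},$$

and let $J_u(\theta)$ be the expectation of $g(\nu_u(T))$ for a $\theta$-random set $T$.

**Lemma 5.1** *(a) In a YES instance, there is a $\xi$ with $t_v=1$ and $J_u(\theta)=1-\theta$ for all $v$, $u$ and $\theta$.*

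*(b) If $\theta t_u\le1-1/K$, then $J_u(\theta)\ge1-4K^2\mu_u$.*

*(c) In a NO instance, $\operatorname{avg}_vt_v\le3$ implies $4K^2\operatorname{avg}_u\mu_u\le1/K$.*

*Proof:* (a) Let $\xi$ be the indicator of the labels of $V$ in a labeling that satisfies all edges. Then $\nu_u$ is the unit mass at the label of $u$.

(b) The random variable $\nu_u(T)$ has mean at most $\theta t_u\le1-1/K$. Its variance is at most

$$\theta\sum_\beta\nu_u(\beta)^2\le\theta t_u\mu_u\le\mu_u.$$

By Chebyshev's inequality, $\nu_u(T)$ exceeds $1-1/(2K)$ with probability at most $4K^2\mu_u$. Otherwise $g(\nu_u(T))=1$.

(c) Call $v$ *light* if $t_v\le\delta^{-1/2}$. By Markov's inequality and regularity, at most a fraction $3\sqrt\delta$ of the edges have an endpoint $v$ that is not light.

Give each $u$ a label $\beta_u$ that attains $\mu_u$. Give each light $v$ a random label, equal to $a$ with probability at least $\sqrt\delta\,\xi[v,a]$, and label the other vertices arbitrarily. An edge $(u,v)$ with light $v$ is satisfied with probability at least $\sqrt\delta\,X[u,v,\beta_u]$. The expected fraction of satisfied edges is at most $\delta$, so these edges contribute at most $\sqrt\delta$ to

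$$\operatorname{avg}_u\mu_u=\operatorname{avg}_{(u,v)\in\mathcal E}X[u,v,\beta_u].$$

The other edges contribute at most $3\sqrt\delta$, because $X\le1$. Hence $4K^2\operatorname{avg}_u\mu_u\le16K^2\sqrt\delta=1/K$. ∎

### 5.2 The reduction

Fix a rational $\gamma>0$ and a rational distribution for $\theta$ with finite support in $(0,1]$, not concentrated at $1$. Let $P(T)>0$ be the probability of obtaining $T$ by first drawing $\theta$ and then a $\theta$-random set.

We construct an instance of (1.1) with $\omega\in\{0,1\}$ uniform. It has *input* rows $(v,a)$, *middle* rows $(u,v,\beta)$ for $(u,v)\in\mathcal E$, and *test* rows $(u,T)$ for $T\subseteq\Sigma_U$:

$$
\begin{array}{ll}
F[v,a]=y[v,a]-1, & d[v,a]=\gamma/|V|,\\[4pt]
F[u,v,\beta]=y[u,v,\beta]-1+\displaystyle\sum_{a:\,\pi_{uv}(a)=\beta}(1-y[v,a]), & d[u,v,\beta]=2K/|\mathcal E|,\\[4pt]
F[u,T]=y[u,T]-1+\dfrac{\omega}{2K}+\displaystyle\sum_{\beta\in T}\operatorname{avg}_{v\sim u}(1-y[u,v,\beta]),\quad & d[u,T]=4KP(T)/|U|.
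\end{array}\tag{5.1}
$$

The instance has polynomial size. Its matrix is $I-W$, where $W$ is strictly lower triangular with entries in $[0,1]$.

For a row of the form $F[i]=y[i]-f(\omega)$, with $f$ not involving $y[i]$, condition (3.1) reads

$$0\le y[i]\le\big(\min_\omega f(\omega)\big)_+.$$

In particular, the input coordinates range over $[0,1]$. We put $\xi[v,a]:=1-y[v,a]$. The input rows then cost $\gamma\operatorname{avg}_vt_v$.

**Lemma 5.2** *Fix the input coordinates in $[0,1]$. The smallest total cost of the middle and test rows subject to (3.1) is $\operatorname{avg}_uE_\theta J_u(\theta)$. It is attained with all coordinates in $[0,1]$.*

*Proof:* First fix the middle coordinates as well, and let $\nu$ be the sum in the test row $(u,T)$. Feasibility of this row means $0\le y[u,T]\le(1-\frac1{2K}-\nu)_+$. Its expected recourse is nonincreasing in $y[u,T]$. At the upper bound it equals

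$$\tfrac12\min\{\tfrac1{2K},(1-\nu)_+\}=g(\nu)/(4K).$$

Thus the smallest cost of the row is $P(T)g(\nu)/|U|$.

Feasibility of a middle row means $0\le y[u,v,\beta]\le1-X[u,v,\beta]$, and its recourse is the distance to this upper bound. Lowering the coordinate by $\epsilon$ therefore costs $2K\epsilon/|\mathcal E|$. It raises each sum $\nu$ belonging to $u$ by at most $\epsilon|U|/|\mathcal E|$, since $u$ has degree $|\mathcal E|/|U|$. As $g$ is $2K$-Lipschitz and $\sum_TP(T)=1$, the test rows save at most $2K\epsilon/|\mathcal E|$.

Hence it is optimal to put every middle coordinate at its upper bound. Then $\nu=\nu_u(T)$, and the assertion follows. ∎

*Proof of Theorem 5.1:* Let $k_0:=\lfloor K/e\rfloor$ and $\gamma:=k_0/K\ge1/3$. Let $\theta:=\min\{1,k_0/k\}$, where $k$ is uniform on $\{1,\dots,K\}$. By Lemma 5.2, the optimal value of (5.1) is the minimum over $\xi$ of

$$H(\xi):=\operatorname{avg}_u\big(\gamma t_u+E_\theta J_u(\theta)\big).$$

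(i) In a YES instance, Lemma 5.1(a) gives a feasible $y\in[0,1]^m$ with cost

$$\gamma+1-E\theta=1-\frac{k_0}K\sum_{k=k_0+1}^K\frac1k=:H_K.$$

We have $H_K\to1-1/e$ as $K\to\infty$.

(ii) Consider a NO instance. If $\operatorname{avg}_vt_v>3$, then $H(\xi)>1$. Otherwise, fix $u$. Every $k$ with $k_0t_u+1\le k\le K$ satisfies

$$\theta t_u\le k_0t_u/k\le1-1/k\le1-1/K,$$

and there are at least $K-k_0t_u-1$ such integers. By Lemma 5.1(b),

$$E_\theta J_u(\theta)\ge1-\gamma t_u-1/K-4K^2\mu_u.$$

Averaging over $u$ and using Lemma 5.1(c), we get $H(\xi)\ge1-2/K$.

(iii) It remains to make the matrix symmetric and the weights equal. Choose a rational $\lambda\in(0,1/m)$ of polynomial encoding length with $\lambda^2m\,\mathbf 1^Td\le1/K$. Define the strictly upper triangular matrix $W'$ by

$$W'_{ji}:=\lambda^{2(i-j)}W_{ij}\qquad(i>j),$$

and replace $I-W$ by $M':=I-W-W'$.

For $y\ge0$, this change lowers $F$ by $W'y\ge0$. So the point in (i) still satisfies (3.1), and its cost rises by at most $d^TW'\mathbf 1\le1/K$.

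The optimal value does not decrease. Indeed, a point of the polyhedron $\mathcal P$ for $M'$ belongs to the polyhedron for $I-W$, with a larger vector $w$ and hence no larger value of $\Psi$. Theorem 3.2 then applies, and the bound in (ii) persists.

Put $\Lambda:=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^m)$. The matrix $Q:=\Lambda M'\Lambda^{-1}$ has unit diagonal and off-diagonal entries

$$Q_{ij}=Q_{ji}=-\lambda^{i-j}W_{ij}\qquad(i>j).$$

It is strictly diagonally dominant, and hence it is a symmetric positive definite Z-matrix.

For positive diagonal matrices $D_1$ and $D_2$, replacing $(M',q,d)$ by $(D_1M'D_2,\,D_1q,\,D_1^{-1}d)$ does not change the optimal value of (1.1). Take $D_1=\operatorname{diag}(d)$ and $D_2=\Lambda^{-2}D_1$. The weights become $\mathbf 1$. The matrix becomes $(D_1\Lambda^{-1})Q(D_1\Lambda^{-1})$, again a symmetric positive definite Z-matrix. All data have polynomial encoding length.

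The final instance has optimal value at most $H_K+1/K$ in the YES case and at least $1-2/K$ in the NO case. The quotient of these bounds tends to $e/(e-1)$, so it exceeds $\rho$ for a sufficiently large constant $K$. ∎

### 5.3 Three restrictions that cannot be dropped

**Theorem 5.2** *For every constant $\rho$, it is NP-hard to achieve ratio $\rho$ for each of the following problems, even with two equally likely scenarios and unit lower triangular matrices:*

*(a) problem (1.1) with a fixed matrix that has exactly one positive off-diagonal entry;*

*(b) problem (1.1) where $M(\omega)$ is a Z-matrix in both scenarios and only one of its entries depends on $\omega$;*

*(c) problem (1.2) under (H1) and (H2), with one additional constraint $\mathbf 1^Tx\le b_0$.*

*Proof:* Take (5.1) with $\gamma=1/K$ and the constant value $\theta=1-2/K$. For each $v\in V$, add the row

$$F[v]=y[v]+\sum_a(1-y[v,a])-1+\omega,\qquad d[v]=2K/|V|.$$

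The matrix remains a Z-matrix. The scenario $\omega=1$ forces $y[v]=0$, so these rows cost $K\operatorname{avg}_v(1-t_v)_+$.

In each case, we now create a further cost of at least $K(\operatorname{avg}_vt_v-1)_+$ that can be made zero when all $t_v=1$.

For (a) and (b), put $n_0:=|\Sigma_V|-1$ and add a row of weight $1$,

$$F[\circ]=y[\circ]-\operatorname{avg}_v\sum_ay[v,a].$$

Feasibility gives $(n_0-y[\circ])_+\ge(\operatorname{avg}_vt_v-1)_+$. When all $t_v=1$, the choice $y[\circ]=n_0$ needs no recourse. Add a last row of weight $2K$, namely

$$F[*]=y[*]+y[\circ]-(1-\omega)n_0\quad\text{in case (a)},$$

$$F[*]=y[*]-\omega\,y[\circ]-(1-\omega)n_0\quad\text{in case (b)}.$$

Feasibility forces $y[*]=0$ in case (a) and $y[*]\le\min\{y[\circ],n_0\}$ in case (b). In both cases, the scenario $\omega=0$ contributes at least $K(n_0-y[\circ])_+$ to the cost. The row needs no recourse if $y[\circ]=n_0$ and $y[*]$ is as large as permitted.

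For (c), replace the input rows by $F[v,a]=x[v,a]+y[v,a]-1$, with weight $K/|V|$. Take $c=h=r=0$ and impose $\mathbf 1^Tx\le|V|$. The input coordinates still lie in $[0,1]$, and their recourse is $(\xi-x)_+$. This costs at least $K(\operatorname{avg}_vt_v-1)_+$. When all $t_v=1$, the choice $x=\xi$ costs nothing.

By Lemmas 5.1(a) and 5.2, a YES instance has optimal value at most $1/K+2/K$ in all three cases.

For the lower bound, we use the identity $(t-1)_+=(t-1)+(1-t)_+$, convexity, and Lemma 5.2. Every feasible point costs at least

$$K\operatorname{avg}_v(t_v-1)_++\operatorname{avg}_uJ_u(\theta)\ \ge\ \operatorname{avg}_u\big(K(t_u-1)_++J_u(\theta)\big).$$

If $t_u>1+1/K$, the term for $u$ exceeds $1$. Otherwise $\theta t_u\le1-1/K$, and the term is at least $1-4K^2\mu_u$ by Lemma 5.1(b).

In a NO instance, the cost is therefore at least $1-1/K$. This follows from Lemma 5.1(c) if $\operatorname{avg}_vt_v\le3$, and it is immediate otherwise. The gap $(K-1)/3$ is arbitrarily large. ∎

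## 6 The Positive Definite Case

We now ask what can be achieved if the sign condition is replaced by positive definiteness. For an integer $L\ge2$ and a real number $\kappa>1$, let $\mathcal S(L,\kappa)$ be the class of problems (1.1) with $d=\mathbf 1$ and $L$ scenarios $(M_\ell,q_\ell)$, where each $M_\ell$ is symmetric with all eigenvalues in $[1,\kappa]$. Put

$$\kappa_L:=\frac{\sqrt L+1}{\sqrt L-1}.$$

For instance, $\kappa_2=3+2\sqrt2$.

**Theorem 6.1** *Fix $L$ and $\kappa$. The following statements hold for $\mathcal S(L,\kappa)$.*

*(a) If $\kappa<\kappa_L$, or if the matrix does not depend on the scenario, there is a polynomial-time algorithm with ratio $O(\sqrt m)$.*

*(b) For every $\epsilon>0$, it is NP-hard to achieve ratio $m^{1/2-\epsilon}$, even if the matrix does not depend on the scenario.*

*(c) If $\kappa>\kappa_L$, then for every fixed positive integer $k$ it is NP-hard to achieve ratio $2^{m^k}$.*

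The reductions for (b) and (c) are given in the appendix.

*Proof of (a):* By increasing $\kappa$ slightly, we may assume that it is rational. Put $\beta:=2/(\kappa+1)$, so that

$$\|I-\beta M_\ell\|\le\frac{\kappa-1}{\kappa+1}.$$

Let $G(y):=\max_\ell(M_\ell y+q_\ell)$ componentwise. For real numbers $a_\ell$ and $b_\ell$, we have

$$\big|\min_\ell a_\ell-\min_\ell b_\ell\big|^2\le\sum_\ell|a_\ell-b_\ell|^2.$$

Hence $y\mapsto y-\beta G(y)$ is Lipschitz with constant $\varrho:=\sqrt L\,(\kappa-1)/(\kappa+1)$. This is less than $1$ when $\kappa<\kappa_L$. For a fixed matrix, we may omit the factor $\sqrt L$.

Thus $\mathcal T_s(y):=(y-\beta(G(y)+s))_+$ is a contraction for every $s$. Its fixed point is characterized by $0\le y\perp G(y)+s\ge0$. The algorithm returns the fixed point $\hat y$ of $\mathcal T_0$, which satisfies (3.1).

Let $C(y):=E_\omega[\mathbf 1^T(-F)_+]$ be the cost. It is Lipschitz with constant $\kappa\sqrt m$. Any feasible $y$ is the fixed point of $\mathcal T_s$ for $s:=(-G(y))_+$, and $\|s\|\le\mathbf 1^Ts\le C(y)$. Therefore $\|y-\hat y\|\le\beta C(y)/(1-\varrho)$, and

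$$C(\hat y)\le\Big(1+\frac{2\sqrt m}{1-\varrho}\Big)C(y).$$

It remains to compute $\hat y$. Form a matrix $\hat M$ by taking each row $i$ from a scenario that attains $G(\hat y)[i]$. Then $\|I-\beta\hat M\|\le\varrho<1$, so every principal submatrix of $\hat M$ is nonsingular. The positive coordinates of $\hat y$ solve a linear system with such a submatrix, and hence have polynomial encoding length. Polynomially many iterations of $\mathcal T_0$, followed by continued fraction rounding [9], give $\hat y$ exactly. ∎

## 7 Conclusions

For here-and-now programs with a fixed Z-matrix and the sign conditions (H2), one linear relaxation followed by scaling comes within $e/(e-1)$ of the global optimum. No polynomial-time method guarantees a smaller constant unless P = NP. Positive definiteness alone gives no constant guarantee, even for matrices arbitrarily close to the identity. With symmetric random matrices, approximability is lost at the condition number $\kappa_L$.

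We have not treated the single value $\kappa=\kappa_L$. We also do not claim that $e/(e-1)$ is optimal for the special networks of Example 2.1.

## Appendix: Proof of Theorem 6.1(b) and (c)

We reduce from Independent Set. Let $\Gamma$ be the adjacency matrix of a graph with $n$ vertices, and let $1\le K\le n$. The instance is YES if there is an independent set of size $K$, and NO otherwise.

Fix a rational $\gamma\in(0,1/8]$, to be chosen small in terms of $L$ and $\kappa$. Put $\alpha:=\gamma/n$ and $\tau:=\alpha^2/2$. For variables $\xi,\eta\in\Re^n$ and $t\in\Re$, consider the deterministic rows

$$
\begin{aligned}
F_\xi&=\xi-\alpha(I-\Gamma)\eta-\mathbf 1,\\
F_\eta&=\eta-\alpha(I-\Gamma)\xi-\alpha t\mathbf 1,\\
F_t&=t-\alpha\mathbf 1^T\eta+\alpha^2(K-\tfrac12).
\end{aligned}\tag{A.1}
$$

Their matrix is symmetric and differs from the identity by at most $\alpha(n+\sqrt n)\le2\gamma$ in norm. We need two facts.

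**(F1)** *In a YES instance, (A.1) has a point satisfying (3.1) with $t=\tau$ and cost at most $2n$.*

Let $\xi$ be the indicator of an independent set of size $K$, and put $\eta=\alpha\xi$ and $t=\tau$. For $j$ in the set, $F_\xi[j]=-\alpha^2$ and $F_\eta[j]=-\alpha\tau$. Also $F_t=0$. Thus (3.1) holds, and no row of $F_\xi$ or $F_\eta$ needs recourse larger than $1$.

**(F2)** *In a NO instance, if $t\ge0$ and the rows $F_\xi$ and $F_\eta$ satisfy (3.1), then $F_t>t/2$.*

Let $\bar\xi$ and $\bar\eta$ be the largest coordinates of $\xi$ and $\eta$. Condition (3.1) gives

$$\xi[j]\le1+\alpha\bar\eta,\qquad\eta[j]\le\alpha\big(((I-\Gamma)\xi)[j]\big)_++\alpha t.$$

Hence $\bar\xi\le1+\alpha^2\bar\xi+\alpha^2t$, and so $\bar\xi\le1+2\alpha^2(1+t)$.

The vertices $j$ with $((I-\Gamma)\xi)[j]>0$ form an independent set, because $\xi[j]$ exceeds the value of $\xi$ at every neighbor of such a vertex. There are at most $K-1$ of them, so

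$$\mathbf 1^T\eta\le\alpha(K-1)\bar\xi+n\alpha t.$$

Since $n\alpha^2\le1/64$, we obtain

$$F_t\ge(1-n\alpha^2-2n\alpha^4)\,t+\alpha^2(\tfrac12-2n\alpha^2)>t/2.$$

**Proof of (b).** Let $n_1:=n^k$, where $k$ is a fixed integer with $2k\epsilon>3$, and let $\omega\in\{0,1\}$ be uniform. Add variables $v\in\Re^{n_1^2}$ with rows

$$F_v=v+\frac\gamma{n_1}\big(t-(1-\omega)\tau\big)\mathbf 1,$$

and add $(\gamma/n_1)\mathbf 1^Tv$ to $F_t$.

The matrix is deterministic and symmetric, with eigenvalues in $[1-3\gamma,1+3\gamma]$. Dividing it by $1-3\gamma$ only rescales the variables. For small $\gamma$, this places the eigenvalues in $[1,\kappa]$. We obtain exactly $L$ scenarios by splitting one of the two into identical copies.

The scenario $\omega=1$ forces $v=0$. In a YES instance, (F1) gives cost at most $2n$. In a NO instance, (F2) forces $t=0$, and the new rows cost $\gamma\tau n_1/2$. The gap is at least $\gamma^3n^{k-3}/8$. Since $m=n^{2k}+2n+1$, this exceeds $m^{1/2-\epsilon}$ for large $n$. ∎

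**Proof of (c).** Let $\mathbf e_\ell$ be the $\ell$th unit vector of $\Re^L$. Put $f_\ell:=\mathbf 1-\mathbf e_\ell$ and

$$B_\ell:=I+\frac1L\Big(\frac{f_\ell f_\ell^T}{L-1}-\mathbf e_\ell\mathbf e_\ell^T-\mathbf e_\ell f_\ell^T-f_\ell\mathbf e_\ell^T\Big).$$

On the span of $\mathbf e_\ell$ and $f_\ell$, the eigenvalues of $B_\ell$ are $1\pm1/\sqrt L$. All its other eigenvalues equal $1$. Row $\ell$ of $B_\ell$ is $\mathbf e_\ell^T-\mathbf 1^T/L$, and $\mathbf 1^TB_\ell\mathbf 1=L-1$. By symmetry in the indices, it follows that

$$\sum_\ell\mathbf e_\ell^TB_\ell=0,\qquad\sum_\ell\mathbf 1^TB_\ell=(L-1)\mathbf 1^T.\tag{A.2}$$

Let $m:=2n+1+L$ and $R:=64n\,2^{m^k}$; this number has polynomial encoding length. Add to (A.1) variables $v\in\Re^L$, and write $\tilde v:=v-R\mathbf 1$. In the $\ell$th of $L$ equally likely scenarios, the new rows are

$$F_v=B_\ell\tilde v-\frac\gamma L(t-\tau)\mathbf 1.$$

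We also add $-(\gamma/L)\mathbf 1^T\tilde v$ to $F_t$.

All scenario matrices are symmetric. If $2\gamma\le1/\sqrt L$, their eigenvalues lie in

$$[\,1-1/\sqrt L-\gamma,\ 1+1/\sqrt L+\gamma\,],$$

and in particular exceed $1/8$. Since $\kappa>\kappa_L$, for small $\gamma$ a rational multiple of these matrices has all eigenvalues in $[1,\kappa]$. Such a scaling does not change the optimal value, so we argue with the unscaled matrices.

In a YES instance, take the point of (F1) and $\tilde v=0$. Then $F_v=0$, and the cost is at most $2n$.

In a NO instance, let $y=(\xi,\eta,t,v)$ be feasible. Suppose that all coordinates of $v$ are positive. Then $F_v\le0$ in every scenario.

- Summing the $\ell$th inequality of scenario $\ell$ over $\ell$, and using (A.2), gives $t\ge\tau>0$.
- Summing all $L^2$ inequalities gives $(L-1)\mathbf 1^T\tilde v\le L\gamma t$, so $(\gamma/L)\mathbf 1^T\tilde v\le t/2$.

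By (F2), the modified row $F_t$ is then positive. This contradicts (3.1), because $t>0$.

Hence some coordinate of $v$ vanishes. The distance $D$ from $y$ to $y^\circ:=(0,0,0,R\mathbf 1)$ is therefore at least $R$.

Fix a scenario, and let $C_\ell:=\mathbf 1^T(-F(y))_+$ be its recourse. We have

$$y^TF(y)\le0,\qquad-(y^\circ)^TF(y)\le RC_\ell,\qquad\|F(y^\circ)\|\le3n.$$

Consequently,

$$\frac{D^2}8\le(y-y^\circ)^T\big(F(y)-F(y^\circ)\big)\le RC_\ell+3nD.$$

As $D\ge R\ge24n$, this gives $C_\ell\ge R/8-3n>2n\cdot2^{m^k}$ in every scenario. The gap between the NO and YES cases therefore exceeds $2^{m^k}$. ∎
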